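# Exact performance limits for feedback-based optimization under Gaussian model mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-based optimization uses measurements to compensate for a wrong model. Existing analyses certify particular algorithms and leave open how well the best algorithm can do. We answer this question for static systems with $m$ outputs whose model errors are independent Gaussian processes with a common, arbitrary kernel. The cost need only satisfy a Lipschitz-type condition in the output. The smallest expected cost reachable with $T$ noise-free measurements and unrestricted computation equals the value of a Brownian control problem, up to an error that vanishes as $T\to\infty$ and $T/m\to0$. The error bound is uniform over kernels and compact input sets. For convex programs with isotropic kernels, the control problem can be replaced by a convex one. In a regulation example we compute the limit in closed form and approach it with an explicit algorithm. Beyond a critical mismatch, this algorithm outperforms every method that settles on a Lipschitz static feedback law within $o(m)$ measurements.

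## I. Introduction

Large engineering systems, such as power grids and process plants, are operated with models that are only approximately right. Feedback-based optimization deals with this by applying an input, measuring the steady-state output, and using the measurement in place of the model prediction [2]. The number of outputs is often far larger than the number of inputs that can be tried before conditions change. Identifying the system is then not an option.

Colombino, Simpson-Porco and Bernstein [1] studied the simplest scheme of this kind, the online approximate gradient (OAG) algorithm. They gave robust monotonicity tests under which it converges to an *online approximate solution*, and they left open the analysis of algorithms that exploit the model and the measurements more fully. Model-free methods have since been shown to approach stationary points [3], [4]. None of these results says how much of the model error can be removed by feedback, or whether seeking an equilibrium is the best way to remove it.

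In this work we settle these questions on average over a Gaussian process prior on the mismatch, a common model in real-time and Bayesian optimization [5], [6]. We assume that its $m$ components are independent with a common kernel, that measurements are noise-free, and that their number $T$ satisfies $1\ll T\ll m$. In this setting we

- characterize the joint laws of final input and mismatch that feedback can produce, and hence the optimal expected cost, for any kernel, nominal model and compact input set (Theorem 1);
- reduce the optimal cost to a convex problem when the program is convex and the kernel is isotropic (Theorem 2), and derive a mean-square small-gain condition for reaching the online approximate solution;
- solve a regulation example in closed form, and show that equilibrium seeking can lose an arbitrarily large factor.

Incremental algorithms and Brownian control formulas originate in the theory of spin glasses [7], [8]. The closest results concern random equations on the sphere [9] and projection pursuit [10], [11]. They treat specific objectives, allow gradient information, and prove hardness for algorithms that are Lipschitz in the random data. Query lower bounds for the binary perceptron appear in [12], and gradient span methods on isotropic Gaussian functions are analyzed in [13]. In our setting only outputs are measured. This allows a characterization that covers all measurable algorithms and needs no symmetry or separability of the cost, the constraints or the kernel.

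*Notation:* We write $|\cdot|$ for Euclidean and Hilbert norms, $|\cdot|_F$ for the Frobenius norm, and $\partial$ for a Jacobian. For $x$ in $\mathbb R^m$ or $\mathbb R^n$ we set $\|x\|=|x|/\sqrt m$, and for random $x$ we set $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$. A *seed* is a random element of a standard Borel space. In the Gram–Schmidt procedure, a vector that adds no new direction produces the zero vector.

## II. Preliminaries

Throughout, $\mathcal U\subset\mathbb R^n$ is compact and $\delta:\mathcal U\to\mathbb R^m$ is a random map. Its components are independent centered Gaussian processes with continuous paths and a common kernel $\mathcal K$, with $\mathcal K(u,u)=1$. We write
$$\mathcal K(u,v)=\langle\psi(u),\psi(v)\rangle ,$$
where the *feature* $\psi(u)$ is a unit vector that depends continuously on $u$. The closed span of the features is a separable Hilbert space $\mathcal H$.

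**Definition 1 (Feedback algorithm).** An algorithm with $T$ measurements applies inputs $u_1,\dots,u_T\in\mathcal U$. Each $u_k$ is a measurable function of $\delta(u_1),\dots,\delta(u_{k-1})$ and of a seed $\zeta$ independent of $\delta$. Its decision is $u_T$.

We first recall sequential Gaussian conditioning, as used for example in [13], [14].

**Proposition 1 (Innovations).** *Let $\phi_1,\dots,\phi_T$ be the Gram–Schmidt sequence of $\psi(u_1),\dots,\psi(u_T)$. There are independent $N(0,I_m)$ vectors $z_1,\dots,z_T$, independent of $\zeta$, such that*
$$\delta(u_k)=\sum_{j\le k}\langle\psi(u_k),\phi_j\rangle z_j .\tag{1}$$

Indeed, given the past, $u_k$ is fixed and ordinary Gaussian regression applies. If $\phi_k\ne0$, then (1) determines $z_k$ from the measurements. If $\phi_k=0$, then $z_k$ is a fresh Gaussian vector, which we let the algorithm draw and use. An algorithm is thus a rule that makes $u_k$, and hence $\phi_k$, a function of $(\zeta,z_1,\dots,z_{k-1})$.

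We use two standard facts [18]. For $\eta\le1$, the unit sphere and the unit ball of $\mathbb R^T$ have $\eta$-nets with at most $(3/\eta)^T$ points. For $T\le m$, the operator norm of the matrix $[z_1\cdots z_T]$ has mean at most $2\sqrt m$ and variance at most one. Hence every random $v\in\mathbb R^T$ with $|v|\le\eta$, however it depends on $z$, satisfies
$$\Big\|\sum_k v_kz_k\Big\|_{L^2}\le\sqrt5\,\eta .\tag{2}$$

The next result says that a label which depends on the future can be announced in advance, at the price of a small causal change in the noise. It is a form of Talagrand's transportation inequality [15]. A related online use of concentration appears in [16].

**Proposition 2 (Announcing a label).** *Let $x_1,\dots,x_L$ be independent $N(0,I_m)$ vectors, independent of a seed $\zeta$, and let $\Lambda=\Lambda(\zeta,x)$ take at most $N$ values. Let $\omega=(\zeta',\Lambda')$ have the law of $(\zeta,\Lambda)$, and let $\xi_1,\dots,\xi_L$ be independent $N(0,I_m)$ vectors, independent of $\omega$. There are measurable functions $x_j'=x'_j(\omega,\xi_1,\dots,\xi_j)$ such that $(\zeta',x')$ has the law of $(\zeta,x)$, $\Lambda(\zeta',x')=\Lambda'$ almost surely, and*
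$$\sum_j\|x'_j-\xi_j\|_{L^2}^2\le\frac{2\log N}{m}.\tag{3}$$

*Proof.* Let $Q_\omega$ be the law of $x$ given $(\zeta,\Lambda)=\omega$. It is the standard Gaussian law conditioned on a set of some probability $p_\omega$. Its relative entropy is therefore $\log(1/p_\omega)$, which has mean at most $\log N$.

Generate the $mL$ coordinates of $x'\sim Q_\omega$ in order. Obtain each one from the corresponding coordinate of $\xi$ by the increasing map onto its conditional law given the earlier coordinates. By [15], the mean squared displacement of this map is at most twice the relative entropy of that conditional law with respect to $N(0,1)$. The chain rule for relative entropy gives (3). ∎

Finally, a few measurements explain almost as much variance on a spherical cap as its center does. The argument is of the type used for core-sets of balls [17].

**Proposition 3 (Covering a cap).** *Let $L\in\mathbb N$, $h=1/L$, $t\in[0,1]$, and $e\in\mathcal H$ with $|e|\le1$. There are $8L$ points of $\mathcal U$, measurable in $e$, such that the projection $P$ onto the span of their features satisfies, for all $u\in\mathcal U$,*
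$$\langle\psi(u),e\rangle\ge\sqrt t\quad\Longrightarrow\quad|P\psi(u)|^2\ge t-h .$$

*Proof.* We may assume $t>h$. Put $\theta=\sqrt{t-h/2}$, $R=1-t+h<1$, and $S=\{u\in\mathcal U:\langle\psi(u),e\rangle>\theta\}$. For $u\in S$,
$$|\psi(u)-\theta e|^2\le1-\theta^2=R-h/2 .$$
As long as possible, select a point of $S$ whose feature has squared distance greater than $R$ from the span of the features already selected. The eligible points form a relatively open set, so we can take the first one in a fixed dense sequence. This makes the selection measurable.

Let $V_i$ be the largest variance $\mathbb E|X-\mathbb EX|^2$ of a distribution on the first $i$ selected features, and let $G_i=R-V_i$. The last display gives $h/2\le G_i\le1$. Moving mass $\lambda$ to the next feature gives
$$V_{i+1}\ge(1-\lambda)V_i+\lambda(1-\lambda)R ,$$
so $G_{i+1}\le(1-\lambda)G_i+\lambda^2$. With $\lambda=G_i/2$ we obtain $1/G_{i+1}\ge1/G_i+1/4$. Thus $i/4\le1/G_i\le2L$, and the selection stops after at most $8L$ points. At that time $1-|P\psi(u)|^2\le R$ on $S$. Pad the list with arbitrary points. ∎

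## III. Feedback optimization under random mismatch

### A. The problem

We consider a physical system
$$y=\pi(u)=\pi_0(u)+\Sigma(u)\delta(u).\tag{4}$$
The nominal model $\pi_0$ and the invertible matrix $\Sigma(u)$ are known and continuous in $u$, so measuring $y$ is the same as measuring $\delta(u)$. The kernel is also known. The choice $\mathcal K\equiv1$ describes an unknown constant disturbance. After normalization, (4) also includes $y=(\Pi+\Delta)u+w$, where $\Delta$ and $w$ are independent and each has i.i.d. centered Gaussian entries. Other kernels describe nonlinear mismatch.

The operator wants to minimize $f(u)+g(y)$ over $u\in\mathcal U$. The cost per output is $J(u,\delta(u))$, where
$$J(u,p)=\tfrac1m\big[f(u)+g(\pi_0(u)+\Sigma(u)p)\big].$$
Our results apply to any function $J$ with the following property.

**Assumption 1.** $J:\mathcal U\times\mathbb R^m\to\mathbb R$ is continuous, and
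$$|J(u,p)-J(u,p')|\le\ell\,(1+\|p\|+\|p'\|)\,\|p-p'\| .$$

For the soft constraint $g(y)=\operatorname{dist}(y,\mathcal Y)^2$ used in [1], $\ell$ depends only on bounds for $\operatorname{dist}(\pi_0(u),\mathcal Y)/\sqrt m$ and for the operator norm of $\Sigma(u)$.

The quantity of interest is
$$\mathrm{OPT}_T=\inf\ \mathbb E\,J(u_T,\delta(u_T)),$$
where the infimum is over all algorithms with $T$ measurements. Feedforward optimization is the case $T=1$. Definition 1 covers the OAG algorithm
$$u_{k+1}=\mathrm{Proj}_{\mathcal U}\big(u_k-\tau(\nabla f(u_k)+\Pi^{\sf T}\nabla g(y_k))\big),\tag{5}$$
in which $\Pi$ is a fixed model of the Jacobian. It also covers online sensitivity estimation, extremum seeking and Bayesian optimization.

### B. Plans

We now define the object that replaces the unknown system.

**Definition 2 (Admissible plan).** Let $(B_t)_{t\in[0,1]}$ be a standard Brownian motion in $\mathbb R^m$. Let $\mathcal F_t$ be generated by an independent seed and $(B_r)_{r\le t}$. A *plan* is an $\mathcal F_1$-measurable random input $M\in\mathcal U$. It is *admissible* if for every $t\in[0,1]$ there is an $\mathcal F_t$-measurable $e_t\in\mathcal H$ such that, almost surely,
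$$|e_t|\le1,\qquad\langle\psi(M),e_t\rangle\ge\sqrt t .\tag{6}$$

The vector $B_1$ stands for the mismatch at the final input, and it is revealed gradually. Condition (6) is the price of this information. To see a fraction $t$ of its variance, the operator must already have confined $\psi(M)$ to a ball of radius $\sqrt{1-t}$. We set
$$V=\inf\{\mathbb E\,J(M,B_1):M\text{ admissible}\}.\tag{7}$$

We call an algorithm and a plan *$\varepsilon$-close* if $(u_T,\delta(u_T))$ and $(M,B_1)$ can be coupled so that $u_T=M$ and $\|\delta(u_T)-B_1\|_{L^2}\le\varepsilon$. Closeness controls the cost, because Assumption 1 and the Cauchy–Schwarz inequality give
$$\|p-B_1\|_{L^2}\le\varepsilon\quad\Longrightarrow\quad|\mathbb EJ(M,p)-\mathbb EJ(M,B_1)|\le\ell(3+\varepsilon)\varepsilon .\tag{8}$$

We will repeatedly *advance* a plan by some $\eta\in(0,1]$. To do so, extend $B$ to $[0,1+\eta]$, move $(B_r)_{r\le\eta}$ into the seed, and use the Brownian motion $B_{t+\eta}-B_\eta$. The input $M$ is unchanged, and it is now known from time $1-\eta$ on. The endpoint of the Brownian motion moves by $\sqrt{2\eta}$ in $L^2$. If (6) holds with $\sqrt{t-\eta}$ in place of $\sqrt t$ for $t\in[\eta,1]$, the advanced plan is admissible.

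## IV. Achievable performance of feedback algorithms

We show that algorithms and admissible plans approximate each other. Neither direction involves the cost.

### A. From algorithms to plans

**Proposition 4 (Converse).** *Let $\alpha=T/m\le1$. Every algorithm with $T$ measurements is $4\sqrt{\alpha\log(6/\alpha)}$-close to an admissible plan.*

*Proof.* By (1), $\delta(u_T)=\sum_ka_kz_k$, where $a_k=\langle\psi(u_T),\phi_k\rangle$ and $|a|=1$. The difficulty is that $a$ depends on the whole run.

Let $\eta=\alpha/2$, and let $\bar a$ be the point nearest to $a$ in an $\eta$-net of the unit sphere. Apply Proposition 2 to $(\zeta,z)$ with label $\bar a$. We work with the resulting copy of the run and drop the primes. Now $\bar a$ is a function of the seed $\omega$, and $z_k$ is a function of $(\omega,\xi_1,\dots,\xi_k)$.

Put $t_k=\sum_{j\le k}\bar a_j^2$. Take a Brownian motion $B$ independent of $\omega$, and realize the vectors $\xi_k$ as
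$$\xi_k=(B_{t_k}-B_{t_{k-1}})/\bar a_k .$$
If $\bar a_k=0$, use instead a spare Gaussian vector that is added to the seed. Given $\omega$, these vectors are independent and standard Gaussian, as required. Set $M=u_T$.

Fix $t\in(0,1]$, and let $k$ be the first index with $t_k\ge t$. The vectors $\phi_1,\dots,\phi_k$ depend only on $(\omega,\xi_1,\dots,\xi_{k-1})$, so they are $\mathcal F_t$-measurable. The vector $e_t=t_k^{-1/2}\sum_{j\le k}\bar a_j\phi_j$ has norm at most one, and
$$\langle\psi(M),e_t\rangle=t_k^{-1/2}\sum_{j\le k}\bar a_ja_j\ge\sqrt{t_k}-\eta\ge\sqrt t-\eta .$$
For $t\ge2\eta$ this is at least $\sqrt{t-2\eta}$. Advancing by $2\eta$ therefore gives an admissible plan.

Before advancing, we have
$$\delta(u_T)-B_1=\sum_k(a_k-\bar a_k)z_k+\sum_k\bar a_k(z_k-\xi_k).$$
We bound the first sum by (2), and the second by Cauchy–Schwarz and (3). Including the advance, the error is at most
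$$\sqrt5\,\eta+\sqrt{2\alpha\log(3/\eta)}+2\sqrt\eta\le4\sqrt{\alpha\log(6/\alpha)} .\qquad∎$$

### B. From plans to algorithms

**Proposition 5 (Achievability).** *Let $L\ge3$ be an integer with $9L^2\le\min\{T,\sqrt m\}$. Every admissible plan is $5/\sqrt L$-close to an algorithm with $T$ measurements.*

*Proof.* The algorithm will simulate the plan and drive the simulation with its own innovations.

*Step 1: a list of inputs.* Let $h=1/L$ and $x_j=(B_{jh}-B_{(j-1)h})/\sqrt h$. Include the Brownian bridges between grid points in the seed $\zeta$ of the plan. Then $e_{jh}$ is a function of $(\zeta,x_1,\dots,x_j)$, and $M$ is a function of $(\zeta,x)$.

For $j=1,\dots,L$, let block $j$ consist of the $8L$ points that Proposition 3 assigns to $e_{jh}$ and $t=jh$. List the blocks in order and append $M$. The list has $T'=8L^2+1$ entries. Let $a$ be the unit vector of coefficients of $\psi(M)$ in the Gram–Schmidt sequence of their features. By (6) and Proposition 3, almost surely
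$$\sum_{k\le8Lj}a_k^2\ge(j-1)h .$$

*Step 2: announcing the coefficients.* Round $a$ to a point $\bar a$ of an $h/2$-net of the sphere, and put $s_k=\sum_{i\le k}\bar a_i^2$. Rounding changes each partial sum of squares by at most $h$. Hence every value of $\bar a$ that has positive probability satisfies
$$s_{8Lj}\ge(j-2)h .\tag{9}$$
Apply Proposition 2 to $(\zeta,x)$ with label $\bar a$. It turns $(\omega,\xi)$ into a copy of the plan and of its list. In this copy $\bar a$ is a function of $\omega$, and block $j$ is a function of $(\omega,\xi_1,\dots,\xi_j)$.

*Step 3: the algorithm.* The algorithm draws $\omega$ and applies the entries of the list to the system in order. It builds a path $W$ on $[-3h,1]$ with $W_0=0$. The part on $[-3h,0]$ is an independent Brownian path drawn at the start. After the $k$th measurement, it computes the innovation $z_k$ and sets
$$W_{s_k}=\sum_{i\le k}\bar a_iz_i .$$
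It fills in $[s_{k-1},s_k]$ with an independent Brownian bridge. It supplies the simulation with
$$\xi_j=(W_{(j-3)h}-W_{(j-4)h})/\sqrt h .$$
The vectors $\xi_1,\xi_2,\xi_3$ are known at the start. By (9), each later $\xi_j$ is known once block $j-1$ has been measured. The algorithm is therefore causal. After step $T'$ it repeats its last input.

*Step 4: the error.* By Proposition 1, the $z_k$ are independent standard Gaussian vectors, independent of $\omega$, the bridges and the initial path. Thus $W$ is a Brownian motion independent of $\omega$, and $\xi$ has the law that Proposition 2 requires. The simulated plan consequently has the correct law. Its input $M$ is the decision of the algorithm, and its endpoint is $B_1=\sqrt h\sum_jx_j'$.

By (1), $\delta(M)=\sum_ka_kz_k$, and so
$$\delta(M)-B_1=\sum_k(a_k-\bar a_k)z_k+(W_1-W_{1-3h}+W_{-3h})+\sqrt h\sum_j(\xi_j-x'_j).$$
By (2) and (3), the $L^2$ norm of the right side is at most
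$$\frac{\sqrt5}{2L}+\sqrt{\frac6L}+\sqrt{\frac{2T'\log(6L)}m}\le\frac5{\sqrt L},$$
where we used $T'\le9L^2$ and $m\ge81L^4$. ∎

### C. The optimal cost

**Theorem 1 (Performance limit).** *There is a universal constant $C$ such that, under Assumption 1 and for $1\le T\le m$,*
$$-C\ell\sqrt{\frac Tm\log\frac{6m}T}\ \le\ \mathrm{OPT}_T-V\ \le\ C\ell\,\big(T^{-1/4}+m^{-1/8}\big).$$

*Proof.* The lower bound follows from Proposition 4 and (8). For the upper bound, let $T_1=\min\{T,\sqrt m\}$. If $T_1\ge81$, use Proposition 5 with $L=\lfloor\sqrt{T_1}/3\rfloor$. Otherwise use the algorithm that applies an independent sample of $M$, which is $\sqrt2$-close to the plan. In both cases (8) concludes the proof. ∎

For large $m$, therefore, $O(\varepsilon^{-4})$ measurements achieve, within $\ell\varepsilon$, whatever can be achieved with $o(m)$ measurements. This number does not depend on $n$, $\mathcal U$ or the kernel.

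**Remark 1.** The range $T=o(m)$ cannot be enlarged. Let $n=m$, $\mathcal U=\{\|u\|=1\}$, $\mathcal K(u,v)=u^{\sf T}v/m$ and $J=\|p\|^2$, so that $V=1$. Here $\delta$ is linear. Measure it at $T-1$ orthogonal inputs and then apply the best input in their span. If $T/m\to\alpha\in(0,1)$, the cost tends to $(1-\sqrt\alpha)^2$, by the limit of the smallest singular value of a Gaussian matrix [18]. The lower bound is thus sharp up to the logarithm.

## V. Application to convex programs

### A. Isotropic mismatch

For convex programs and isotropic kernels, condition (6) can be replaced by a bound on the variance of the input.

**Assumption 2.** $\mathcal U$ is convex, with diameter at most $D$ in the norm $\|\cdot\|$. Moreover,
$$\mathcal K(u,v)=K(\|u-v\|^2),\qquad K(r)=\int_{[0,\infty)} e^{-\lambda r}\,\nu(d\lambda),$$
where $\nu$ is a probability measure and $\sigma^2:=-2K'(0)\in(0,\infty)$.

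Mixtures of this form are the continuous radial kernels that are valid in every dimension [19]. The entries of the mean-square Jacobian of $\delta$ have variance $\sigma^2/m$, so $\sigma$ measures the Jacobian error. The function $r\mapsto K(2r)$ is positive, decreasing, convex and $\sigma^2$-Lipschitz. Define
$$\rho(t)=\sup\{r\ge0:K(2r)\ge t\}\in[0,\infty],\qquad d_M(t)=\big\|M-\mathbb E[M|\mathcal F_t]\big\|_{L^2}^2,$$
and consider the following problem over plans:
$$V_c=\inf\ \mathbb E\,J(M,B_1)\quad\text{subject to}\quad d_M(t)\le\rho(t),\ \ t\in[0,1].\tag{10}$$
It is convex when $J$ is convex in $u$. This is the case in [1], where $f$ and $g$ are convex and the model is linear, with $\Sigma=I$.

The link between (6) and (10) is the following fact. Its proof averages over orthogonal replicas, a device from spin glass theory (see [9]).

**Proposition 6 (Centers of balls).** *Under Assumption 2, for $c\in\mathbb R^n$ and $r\ge0$ there is $\mu(c,r)\in\mathcal H$, measurable in $c$, such that $|\mu(c,r)|^2\le K(2r)$ and*
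$$\langle\psi(u),\mu(c,r)\rangle=K(\|u-c\|^2+r),\qquad u\in\mathcal U .$$

*Proof.* Extend the kernel to $\mathbb R^{n+N}$. Consider the $N$ points $(c,\sqrt{mr}\,\mathrm e_i)$, where the $\mathrm e_i$ are the coordinate vectors of $\mathbb R^N$. The average of their features has the stated inner products, and its squared norm is $1/N+(1-1/N)K(2r)$. Let $\mu$ be its projection onto $\mathcal H$. The inner products determine $\mu$, so it does not depend on $N$ and is weakly continuous in $c$. Let $N\to\infty$. ∎

**Theorem 2 (Convex formula).** *Let Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $T_0$, depending only on $\varepsilon$ and $\sigma D$, such that for $T_0\le T\le m/T_0$:*

*(i) every algorithm with $T$ measurements is $\varepsilon$-close to a plan that is feasible for (10);*

*(ii) if $J(\cdot,p)$ is convex for every $p$, then $|\mathrm{OPT}_T-V_c|\le\ell\varepsilon$.*

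*Proof.* (i) Let $q_2,\dots,q_T$ be the Gram–Schmidt sequence of the vectors $u_j-u_1$ for the norm $\|\cdot\|$. Write $u_T=u_1+\sum_jb_jq_j$, with $|b|\le D$. Let $c_k$ be the projection of $u_T$ onto the affine hull of $u_1,\dots,u_k$, and let $r_k=\|u_T-c_k\|^2$. By Pythagoras, $\psi(u_T)$ and $\mu(c_k,r_k)$ have the same inner products with $\psi(u_1),\dots,\psi(u_k)$. In the notation of Proposition 4, it follows that
$$\sum_{j\le k}a_j^2\le K(2r_k).$$

Repeat the construction of Proposition 4 with the label $(\bar a,\bar b)$, where $\bar b$ is a net point with $|b-\bar b|\le\eta D$. There are at most $(3/\eta)^{2T}$ labels. For $t$ and $k$ as in that proof, the point $\bar c=u_1+\sum_{j\le k}\bar b_jq_j$ is $\mathcal F_t$-measurable, and $\|M-\bar c\|^2\le r_k+\eta^2D^2$. Therefore
$$K(2\|M-\bar c\|^2)\ge t-\eta',\qquad\eta'=2\eta+\sigma^2D^2\eta^2 .$$
After advancing by $\eta'$, the input $M$ is within squared distance $\rho(t)$ of an $\mathcal F_t$-measurable point for every $t$. This implies $d_M(t)\le\rho(t)$. The total error is at most
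$$\sqrt5\,\eta+\sqrt{4\alpha\log(3/\eta)}+\sqrt{2\eta'},$$
which tends to zero with $\alpha=2\eta=T/m$.

(ii) The lower bound on $\mathrm{OPT}_T$ follows from (i) and (8). By Theorem 1, it remains to show that $V\le V_c+\ell\,o(1)$ as $m\to\infty$, with $o(1)$ depending only on $m$ and $\sigma D$.

Let $M$ be feasible for (10). Put $L=\lceil\sqrt m\rceil$ and $h=1/L$, and write the plan in terms of $(\zeta,x)$ as in Proposition 5. For $0\le j<L$, let $M_j=\mathbb E[M|\mathcal F_{jh}]$, and let $X_j$ be $\|M-M_j\|^2$ rounded up to a multiple of $hD^2$. Apply Proposition 2 with the label $(X_j)_j$, which takes at most $(L+1)^L$ values. Let the $\sqrt h\,\xi_j$ be the increments of a Brownian motion $W$ independent of $\omega$. Denote the resulting copies by $M'$, $M'_j$, $X'_j$ and $B'$.

Now average over the seed:
$$\bar M=\mathbb E[M'|W]\in\mathcal U,\qquad\bar c_j=\mathbb E[M'_j|W].$$
The point $\bar c_j$ depends only on $W$ up to time $jh$. Since $X'_j$ is a function of $\omega$, Jensen's inequality gives the almost sure bound
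$$\|\bar M-\bar c_j\|^2\le\mathbb EX'_j\le d_M(jh)+hD^2=:\bar r_j .$$
For $t\in[jh,(j+1)h]$, take $e_t=\mu(\bar c_j,\bar r_j)/\sqrt{K(2\bar r_j)}$. Then $|e_t|\le1$ and $\langle\psi(\bar M),e_t\rangle\ge\sqrt{K(2\bar r_j)}$, where
$$K(2\bar r_j)\ge jh-\sigma^2D^2h\ge t-(1+\sigma^2D^2)h .$$
So the plan $\bar M$, with Brownian motion $W$, becomes admissible after an advance by $(1+\sigma^2D^2)h=o(1)$.

Finally, $\mathbb EJ(\bar M,W_1)\le\mathbb EJ(M',W_1)$ by convexity, and (3) gives $\|W_1-B'_1\|^2_{L^2}\le2L\log(L+1)/m=o(1)$. The claim follows from (8). ∎

### B. Reaching the online approximate solution

Let $y=\Pi u+\delta(u)$, with $f$ and $g$ convex and differentiable. Suppose that the feedforward solution
$$\kappa(p)=\operatorname*{argmin}_{u\in\mathcal U}\ f(u)+g(\Pi u+p)$$
is unique and Lipschitz in $p$. This holds if $f$ is strongly convex and $\nabla g$ is Lipschitz. The online approximate solutions of [1], which are the equilibria of (5), are exactly the solutions of $u=\kappa(\delta(u))$. Define the mean-square loop gain
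$$\chi=\frac{\sigma^2}m\,\mathbb E\,|\partial\kappa(B_1)|_F^2 .$$

**Proposition 7 (Mean-square small gain).** *Let Assumption 2 hold, and let $J(u,p)=\|u-\kappa(p)\|^2$. If $\chi\le1$, then $V_c=0$. If $\chi>1$, then*
$$V_c\ge\Delta_\kappa:=\sup_t\Big(\sqrt{d_{\kappa(B_1)}(t)}-\sqrt{\rho(t)}\Big)_+^2>0 .$$

*Proof.* By the Clark–Ocone formula,
$$d_{\kappa(B_1)}(t)=\frac1m\int_t^1\mathbb E\,\big|\mathbb E[\partial\kappa(B_1)|\mathcal F_r]\big|_F^2\,dr .$$
Hence $d_{\kappa(B_1)}(t)/(1-t)$ is at most $\chi/\sigma^2$ and tends to this value as $t\to1$. On the other hand, $\rho(t)/(1-t)$ is at least $1/\sigma^2$ and tends to that value. If $\chi\le1$, the plan $\kappa(B_1)$ is therefore feasible. If $\chi>1$, then $\Delta_\kappa>0$. The bound on $V_c$ holds because $M\mapsto M-\mathbb E[M|\mathcal F_t]$ is a contraction in $L^2$. ∎

Consider a family of systems with $m\to\infty$, in which $K$ is fixed and both $D$ and the Lipschitz constant of $\kappa$ are bounded. If $\chi\le1$, Theorem 2 shows that some algorithm reaches any prescribed residual with a number of measurements independent of $m$. If $\Delta_\kappa$ stays bounded away from zero, no algorithm with $o(m)$ measurements has vanishing residual. When the nominal program consists of identical blocks of fixed size, $\Delta_\kappa$ does not depend on $m$, so $\chi=1$ is the exact threshold.

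**Remark 2.** Take $f=0$, $g(y)=|y|^2$, $\Pi=I$, $\mathcal U=[-b,b]^m$ and $K(r)=e^{-\sigma^2r/2}$. The threshold is $\sigma=\theta^{-1/2}$, where $\theta=\mathbb P(|N(0,1)|<b)$ is the fraction of unsaturated inputs. By the circular law, for every $\sigma>1$ the matrix $I+\partial\delta(0)$ has an eigenvalue with negative real part, with probability tending to one. The OAG operator is then not monotone in any inner product. So the margin available to feedback can exceed the monotonicity margin by an arbitrary factor. We do not claim that (5) itself converges up to this threshold.

The condition $\chi\le1$ has the same form as the stability criteria for random networks [20], [21] and the contraction condition of [10].

### C. Quadratic costs

Let $J(u,p)=(u^{\sf T}Hu+|\Pi u+p|^2)/m$, with $H\succeq0$ and $A=H+\Pi^{\sf T}\Pi\succ0$. Put $s(t)=-\rho'(t)$, with $s(t)=\infty$ where $\rho(t)=\infty$. Let $\lambda(t)\ge0$ be the smallest number for which
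$$\Gamma_t=(A+\lambda(t)I)^{-1}\Pi^{\sf T}\quad\text{satisfies}\quad|\Gamma_t|_F^2\le m\,s(t).$$

**Proposition 8 (Optimal plan).** *If the constraint $M\in\mathcal U$ is dropped, then (10) is solved by $M^\star=-\int_0^1\Gamma_t\,dB_t$.*

*Proof.* The plan $M^\star$ is feasible by construction. Write any feasible square-integrable plan as $M=M_0-\int_0^1G_t\,dB_t$, with $M_0$ a function of the seed. Then $m\,d_M(t)=\int_t^1\mathbb E|G_r|_F^2\,dr$, and
$$m\,\mathbb EJ(M,B_1)=\mathbb E\,M_0^{\sf T}AM_0+\int_0^1\mathbb E\,Q(G_t)\,dt,$$
where $Q(G)=\operatorname{tr}(G^{\sf T}HG)+|I-\Pi G|_F^2$.

Since $\rho$ is convex, $\lambda$ is nondecreasing. For $c>0$, the set $\{\lambda>c\}$ is therefore empty or an interval ending at $1$, and on it $|\Gamma_t|_F^2=m\,s(t)$. The constraint at its left endpoint gives
$$\int_{\lambda>c}\mathbb E|G_t|_F^2\,dt\le\int_{\lambda>c}|\Gamma_t|_F^2\,dt .$$
Integrating over $c$ yields $\int\lambda\,\mathbb E|G_t|_F^2\,dt\le\int\lambda\,|\Gamma_t|_F^2\,dt$. As $\Gamma_t$ minimizes $Q(G)+\lambda(t)|G|_F^2$, we conclude that $\int\mathbb EQ(G_t)\,dt\ge\int Q(\Gamma_t)\,dt$. ∎

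If $\mathcal U$ is a ball $\{\|u\|\le R\}$ with $R\ge\|M^\star\|_{L^2}$, then $\mathrm{Proj}_{\mathcal U}M^\star$ is feasible, because the projection is nonexpansive. By the Gaussian Poincaré inequality, its $L^2$ distance from $M^\star$ is at most $\sup_t|\Gamma_t|_{\rm op}/\sqrt m$.

The optimal plan reacts strongly to early information and is increasingly regularized afterwards. An equilibrium $u=\kappa(\delta(u))$ cannot make this distinction, and the next section shows what this costs.

## VI. Example: output regulation

Let $n=m$, $y=u+\delta(u)$, $\mathcal U=\{\|u\|\le1\}$ and $K(r)=e^{-\sigma^2r/2}$, with $\sigma>1$. The cost is $\|y\|^2$, so feedforward optimization has expected cost $1$. Here $\rho(t)=\sigma^{-2}\log(1/t)$, and Proposition 8 gives $\Gamma_t=\gamma(t)I$ with
$$\gamma(t)=\min\Big\{1,\frac1{\sigma\sqrt t}\Big\}.$$
The corresponding cost is
$$v(\sigma)=\int_0^1(1-\gamma(t))^2\,dt=1-\frac4\sigma+\frac{3+2\log\sigma}{\sigma^2}.$$

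This cost is approached by a simple recursion. Fix $T$, set $\gamma(t)=0$ for $t>1$, and let $d(t)=\int_t^1\gamma(r+1/T)^2\,dr$. Starting from $t_0=0$, define
$$t_k=e^{-\sigma^2d(t_{k-1})},\qquad\gamma_k=\Big(\frac{d(t_{k-1})-d(t_k)}{t_k-t_{k-1}}\Big)^{1/2}.$$
Since $\gamma(t)^2\le1/(\sigma^2t)$, we have $t_k\ge\min\{1,t_{k-1}+1/T\}$. We stop at the first index $T'\le T$ with $t_{T'}=1$. Then $\gamma_{T'}=0$.

> **Algorithm 1: Incremental feedback**
>
> **Input:** $u_1=0$, $\hat p_0=0$
>
> **Iterate** for $k=1,\dots,T'$:
>
> 1. apply $u_k$ and measure $y_k$
> 2. $\hat p_k=\sqrt{t_k}\,(y_k-u_k)$
> 3. $u_{k+1}=\mathrm{Proj}_{\mathcal U}\big(u_k-\gamma_k(\hat p_k-\hat p_{k-1})\big)$

**Proposition 9 (Equilibrium seeking is suboptimal).** *Fix $\sigma>1$ and let $m\to\infty$.*

*(i) If $T=o(m)$, then $\liminf\mathrm{OPT}_T\ge v(\sigma)$.*

*(ii) For fixed $T$, Algorithm 1 satisfies $\limsup\mathbb E\|y_{T'}\|^2\le v(\sigma)+1/T$.*

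*(iii) Suppose that $T=o(m)$ and $\|u_T-\kappa_m(\delta(u_T))\|_{L^2}\to0$, for deterministic maps $\kappa_m:\mathbb R^m\to\mathcal U$ with bounded Lipschitz constants. Then $\liminf\mathbb E\|y_T\|^2\ge(1-1/\sigma)^2>v(\sigma)$.*

*Proof.* Part (i) follows from Theorem 2 and Proposition 8.

(ii) Write $\approx$ for equality up to a term whose norm $\|\cdot\|$ tends to zero in probability. We prove by induction that
$$\hat p_j-\hat p_{j-1}\approx\sqrt{t_j-t_{j-1}}\,z_j .$$
Suppose this holds for $j<k$. Since $d(0)<1$, the projection is inactive with probability tending to one. Thus for $j\le k$,
$$u_j\approx-\sum_{i<j}\gamma_i\sqrt{t_i-t_{i-1}}\,z_i .$$
For $j\le l\le k$, the law of large numbers gives
$$\|u_j-u_l\|^2\to d(t_{j-1})-d(t_{l-1})=\sigma^{-2}\log(t_l/t_j).$$
The Gram matrix of the vectors $\sqrt{t_j}\,\psi(u_j)$ therefore tends to $(\min\{t_j,t_l\})_{j,l}$. This matrix is nonsingular, and the nonzero entries in column $i$ of its Cholesky factor equal $\sqrt{t_i-t_{i-1}}$. Continuity of the Cholesky factor and (1) give the claim for $j=k$.

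It follows that $y_{T'}\approx\sum_i(1-\gamma_i)\sqrt{t_i-t_{i-1}}\,z_i$. The bound $\|y_{T'}\|\le1+\sum_i\|z_i\|$ makes $\|y_{T'}\|^2$ uniformly integrable, so
$$\mathbb E\|y_{T'}\|^2\to\sum_i(1-\gamma_i)^2(t_i-t_{i-1})\le\int_0^1\big(1-\gamma(r+1/T)\big)^2dr\le v(\sigma)+\frac1T .$$
The first inequality is Cauchy–Schwarz on each interval $[t_{i-1},t_i]$.

(iii) Theorem 2(i) gives feasible plans with $\|M-\kappa_m(B_1)\|_{L^2}\to0$ and $\|y_T\|_{L^2}=\|M+B_1\|_{L^2}+o(1)$. Let $\beta_m=-\mathbb E[\kappa_m(B_1)^{\sf T}B_1]/m$. Since $\mathbb E[B_1-B_t|B_1]=(1-t)B_1$, for fixed $t\in(0,1)$ we have
$$(1-t)\beta_m=-\tfrac1m\mathbb E\big[(M-\mathbb E[M|\mathcal F_t])^{\sf T}(B_1-B_t)\big]+o(1)\le\sqrt{\rho(t)(1-t)}+o(1).$$
Letting $m\to\infty$ and then $t\to1$ gives $\limsup\beta_m\le1/\sigma$. Moreover,
$$\|M+B_1\|_{L^2}\ge\tfrac1m\mathbb E[(M+B_1)^{\sf T}B_1]=1-\beta_m+o(1).$$
The strict inequality holds because $0\le1-\gamma(t)<1-1/\sigma$ for $t<1$. ∎

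Part (iii) applies to the equilibria of (5) for any choice of $f$, $g$ and $\Pi$ such that $\nabla f(u)+\Pi^{\sf T}\nabla g(u+p)$ is strongly monotone in $u$ and Lipschitz in $p$, uniformly in $m$. The table compares the two limits.

| $\sigma$ | 1.2 | 1.5 | 2 | 3 |
|---|---|---|---|---|
| Lower bound for equilibrium seeking | 0.028 | 0.111 | 0.250 | 0.444 |
| Optimal cost $v(\sigma)$ | 0.003 | 0.027 | 0.097 | 0.244 |

As $\sigma\downarrow1$ we have $v(\sigma)\sim\frac23(\sigma-1)^3$, while the first row behaves as $(\sigma-1)^2$. Their ratio is unbounded.

## VII. Conclusions

We determined the optimal expected cost of feedback-based optimization with $1\ll T\ll m$ noise-free measurements, when the mismatch has independent Gaussian components with a common kernel. The only obstruction is condition (6): information about the final mismatch must be paid for by committing to the final input. For convex programs with isotropic kernels this becomes a variance budget, and in our example no Lipschitz static law uses that budget optimally.

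The results concern the average cost of the final input, and do not address worst-case behavior or transients. The algorithm of Proposition 5 uses few measurements, but we do not claim that it is computationally efficient. Efficient versions for general convex programs, output-dependent kernels, and the regime in which $T$ is comparable to $m$ are not treated here.
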